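\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb{E}}

\title{Greedy and lazy multiscale optimization:\\ a short proof of the error and cost bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimization problem whose unknown is a sampled Lipschitz function can be solved on successively finer dyadic grids, each warm started by interpolation. Richardson, Marusenko, and Friedlander bounded the error of a greedy and a lazy form of this method. They showed that, on large grids, both have lower cost and a smaller error bound than optimization on the finest grid alone. This paper derives these results, with the same or better constants, from one inequality shared by the two variants and a count of updated coordinates. The argument also extends the cost comparison to every linear convergence rate $q\in(0,1)$, with a grid threshold that does not depend on the target accuracy. A sign error in one hypothesis of the original lazy comparison is corrected.
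\end{abstract}

\noindent\textbf{Key words.} multiscale optimization, nested iteration, warm starts, linear interpolation

\smallskip
\noindent\textbf{AMS subject classifications.} 65K10, 65D05, 65Y20

\section{Introduction}\label{sec-intro}

When the unknown of an optimization problem is a function on $[0,1]$, each choice of grid gives a finite-dimensional problem for its sampled values. A hierarchy of grids thus gives a hierarchy of problems
\begin{equation}\label{eq-Ps}
\min_{x_s}\{\,\tilde{\mathcal L}_s(x_s)\mid x_s\in\tilde{\mathcal C}_s\,\},
\qquad s=1,\dots,S, \tag{$\mathrm P_s$}
\end{equation}
from $2^S+1$ variables at scale $s=1$ down to three at scale $s=S$. Only the finest solution is wanted, but the others are cheaper to approximate and can supply its starting point. The \emph{greedy} multiscale method moves from coarse to fine and updates every variable at each scale. The \emph{lazy} method updates only the variables just created by interpolation.

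The main result of Richardson, Marusenko, and Friedlander~\cite{RMF} is that, above explicit thresholds on $S$, each method costs less than $K$ updates at the finest scale and has a smaller bound on its expected error \cite[Corollaries~5.5 and~5.8]{RMF}. It rests on their error bounds for arbitrary iteration schedules \cite[Theorems~3.5 and~3.6]{RMF}.\footnote{Numbering and comments refer to the manuscript dated July 15, 2026. In the manuscript dated November 24, 2026, the two cost comparisons are Corollaries~5.6 and~5.9.}

This paper proves the error bounds and the cost comparison for both methods at once. The squared error of a warm start is the sum of a part on the old grid points and a part on the new ones. For the purpose of an upper bound, the methods differ only in the factor that multiplies the first part. Leaving that factor as a parameter gives one recursion, and each threshold follows by dropping a negative term from its solution.

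\subsection{Contributions}

\begin{itemize}
\item \emph{One error analysis} (Section~\ref{sec-conv}). Lemma~\ref{lem-step} replaces the four interpolation lemmas and two recursions used in~\cite{RMF}. Its proof needs only the triangle inequality and the expansion of a square. It reproduces the greedy bound and improves each factor $1+q^{K_s}$ of the lazy bound to $\sqrt{1+q^{2K_s}}$.

\item \emph{One cost analysis} (Section~\ref{sec-cost}). Counting updated coordinates replaces the separate estimates of cost ratios between scales. Both original thresholds follow from a single closed formula (Theorem~\ref{thm-cost}(a),(b)).

\item \emph{A wider range} (Section~\ref{sec-cost}). The original greedy comparison requires $q<1/2$, and the original lazy threshold grows with $K$. The same formula gives a threshold, independent of $K$, above which each variant has a winning schedule for any given $q\in(0,1)$ (Theorem~\ref{thm-cost}(c)).
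\end{itemize}

Section~\ref{sec-cont} also recovers the passage to the continuous problem \cite[Theorem~4.3]{RMF}. Nothing else depends on that section.

\begin{remark}[Scope]
We keep the model used in the proofs of~\cite{RMF}, and write it out in Assumption~\ref{ass} and at the start of Section~\ref{sec-cost}. No result of that paper is assumed. Two of its statements about the lazy method are false as printed, and we prove corrected forms. Remarks~\ref{rem-limit} and~\ref{rem-sign} show why the corrections are necessary.
\end{remark}

\subsection{Related work}

The closest work is~\cite{RMF}, and we know of no other proof of its results. The algorithms, the hypotheses, and the schedules and thresholds in Theorem~\ref{thm-cost}(a),(b) are taken from there. Its proof is also elementary. It passes from scalar interpolation to exact and then inexact vector interpolation, and treats the error, cost, and threshold of each variant in turn \cite[Sections~A.2--A.6 and~A.10--A.14]{RMF}. The splitting of squared errors into old and new points already occurs in its Sections~A.4 and~A.6. In the latter it is immediately weakened by $\sqrt{b^2+c^2}\le b+c$. Our change is to base both variants on the splitting and to collect the inherited error before taking the square root.

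Chaining a contraction with an interpolation estimate is the classical way to analyze nested iteration; see Hackbusch~\cite[Chapter~5]{Hackbusch} and, for an early study of the method, Kronsj\"o and Dahlquist~\cite{KD}. We follow that pattern, as does~\cite{RMF}. Similar recursions appear in the multilevel optimization framework of Weissmann, Wilson, and Zech~\cite{WWZ} and in the multi-fidelity warm starts of Ardestani-Jaafari, Hare, and Huang~\cite{AHH}. Those two papers optimize the allocation of work for iterates in a fixed space.

Separating old from new points is also standard in hierarchical methods. Donat and L\'opez-Ure\~na~\cite{DL} use such a decomposition with a black-box optimizer. Our count for the lazy method, in which each point is charged to the one scale where it is new, is the familiar work count for the hierarchical basis multigrid method of Bank, Dupont, and Yserentant~\cite{BDY}.

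\section{The multiscale method}\label{sec-method}

This section fixes the grids, the two algorithms, and the properties required of the inner solver.

\subsection{Grids and notation}

\begin{definition}[Dyadic Grids]
Fix an integer $S\ge1$. For $1\le s\le S$, let $T_s$ be the uniform grid on $[0,1]$ with spacing $h_s=2^{-(S-s+1)}$. At a scale $s<S$, the points of $T_{s+1}$ are \emph{old}, and the $2^{S-s}$ points of $N_s=T_s\setminus T_{s+1}$ are \emph{new}. Set $N_S=T_S$.
\end{definition}

The sets $N_1,\dots,N_S$ partition the finest grid $T_1$, which has $I=2^S+1$ points. We index vectors at scale $s$ by $T_s$ and write $\norm{\cdot}$ for the unweighted Euclidean norm.

\subsection{Greedy and lazy algorithms}

\begin{definition}[Multiscale Method]
Choose integers $K_1,\dots,K_S\ge0$ and a vector $x_S^0$. For $s=S,S-1,\dots,1$, do the following.
\begin{enumerate}
\item If $s<S$, let $y=x_{s+1}^{K_{s+1}}$. Set $x_s^0[t]=y[t]$ at old points and $x_s^0[t]=\frac12(y[t-h_s]+y[t+h_s])$ at new points.
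\item Obtain $x_s^{K_s}$ by applying $K_s$ updates of a solver for~\eqref{eq-Ps} to the \emph{active} coordinates of $x_s^0$. These are $T_s$ in the greedy variant and $N_s$ in the lazy variant. All other coordinates stay fixed.
\end{enumerate}
\end{definition}

\begin{assumption}[Lipschitz Solution and Linear Convergence]\label{ass}
There are an $L$-Lipschitz function $f^*:[0,1]\to\mathbb R$ and a rate $q\in[0,1)$ such that, at every scale $s$,
\begin{enumerate}
\item[(i)] the vector of samples $x_s^*=f^*|_{T_s}$ solves~\eqref{eq-Ps}, and
\item[(ii)] each update multiplies the distance to $x_s^*$, measured on the active coordinates, by at most $q$.
\end{enumerate}
\end{assumption}

In~\cite{RMF}, condition (i) is the identification of $x_s^*$ in Lemmas~3.3 and~3.4 with the minimizer, and condition (ii) is Definition~2.11 as applied in Sections~A.5 and~A.6. Both restrict the problem. A discrete minimizer need not consist of exact samples, and when variables are coupled, errors in frozen coordinates can move the minimizer over the active ones.

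\section{Error at the finest scale}\label{sec-conv}

Write
\[
e_s=x_s^{K_s}-x_s^*,\qquad R=\norm{x_S^0-x_S^*},\qquad d_s=q^{K_s},
\]
with $0^0=1$. The variant enters the analysis only through the number $\theta_s$ in
\begin{equation}\label{eq-gamma}
\gamma_s=\sqrt{\theta_s^2+d_s^2},\qquad
\theta_s=\begin{cases} d_s&\text{(greedy)},\\ 1&\text{(lazy)}.\end{cases}
\end{equation}

\subsection{One refinement}

\begin{lemma}[Refinement Inequality]\label{lem-step}
Under Assumption~\ref{ass}, both variants satisfy
\[
\norm{e_s}\le\gamma_s\norm{e_{s+1}}+\tfrac12\,d_sL\,2^{-(S-s)/2}
\qquad (1\le s<S).
\]
\end{lemma}

\begin{proof}
See Section~\ref{app-step}.
\end{proof}

This inequality explains the multiscale advantage. Doubling the grid multiplies the error of a random start by about $\sqrt2$. In either variant, one update per scale already makes $\gamma_s<\sqrt2$.

\subsection{Greedy and lazy error bounds}

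\begin{theorem}[Multiscale Error Bound]\label{thm-error}
Under Assumption~\ref{ass}, both variants satisfy
\begin{equation}\label{eq-error}
\norm{e_1}\le w_SR+\frac L2\sum_{s=1}^{S-1}w_s\,2^{-(S-s)/2},
\qquad\text{where}\quad w_s=d_s\prod_{j=1}^{s-1}\gamma_j .
\end{equation}
If $w_s\le a\gamma^{s-1}$ for all $s$, where $a,\gamma\ge0$ and $\gamma\ne1/\sqrt2$, then
\begin{equation}\label{eq-closed}
\norm{e_1}\le a\left(\gamma^{S-1}R+\frac L2\cdot\frac{\gamma^{S-1}-2^{-(S-1)/2}}{\sqrt2\,\gamma-1}\right).
\end{equation}
\end{theorem}

\begin{proof}
See Section~\ref{app-error}.
\end{proof}

Evaluating the weights gives Theorems~3.5 and~3.6 of~\cite{RMF}.

\begin{corollary}[Greedy and Lazy Forms]\label{cor-forms}
Let $r_s=K_1+\dots+K_s$ and $p(s)=\prod_{j=1}^{s-1}(1+d_j)$. Then
\begin{align*}
\norm{e_1}&\le\sqrt{2^{S-1}}\,q^{r_S}R+\frac{L}{2\sqrt{2^{S+1}}}\sum_{s=1}^{S-1}2^sq^{r_s}
&&\text{(greedy)},\\
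\norm{e_1}&\le d_S\,p(S)R+\frac L2\sum_{s=1}^{S-1}\frac{d_s\,p(s)}{\sqrt{2^{S-s}}}
&&\text{(lazy)}.
\end{align*}
If $d_s=d$ at every scale, the lazy variant satisfies~\eqref{eq-closed} with $(a,\gamma)=(d,1+d)$.
\end{corollary}

\begin{proof}
By~\eqref{eq-gamma}, the greedy weights are $w_s=2^{(s-1)/2}q^{r_s}$. The lazy weights are at most $d_s\,p(s)$, since $\sqrt{1+d_j^2}\le1+d_j$.
\end{proof}

\begin{remark}[Convergence]\label{rem-limit}
It follows that $e_1\to0$ in the greedy variant as $K_1\to\infty$, and in the lazy variant as $\min_sK_s\to\infty$. Corollary~3.7 of~\cite{RMF} asks only for $K_1\to\infty$ in both. That cannot suffice for the lazy variant, whose frozen coordinates force $\norm{e_1}\ge\norm{e_2}$ for every $K_1$.
\end{remark}

\section{From the discretized to the continuous problem}\label{sec-cont}

The pointwise estimate behind Lemma~\ref{lem-step} can be made anywhere between two grid points. Integrating it gives Theorem~4.3 of~\cite{RMF}.

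\begin{theorem}[Continuous Error Bound]\label{thm-cont}
Let $x^*$ be the samples of an $L$-Lipschitz function $f$ on a uniform grid of $[0,1]$ with any number $I\ge2$ of points, and let $h=1/(I-1)$. The piecewise linear interpolant $\hat f_x$ of any $x\in\mathbb R^I$ satisfies
\begin{equation}\label{eq-cont}
\norm{\hat f_x-f}_{L^2}\le\sqrt h\,\norm{x-x^*}+\sqrt{2/15}\,Lh .
\end{equation}
In particular, for $\epsilon>0$, if $I>\sqrt{8/15}\,L/\epsilon+1$ and $\norm{x-x^*}^2<L\epsilon/\sqrt{30}$, then $\norm{\hat f_x-f}_{L^2}<\epsilon$.
\end{theorem}

\begin{proof}
See Section~\ref{app-cont}.
\end{proof}

\section{Cost comparison with single-scale optimization}\label{sec-cost}

We now compare each variant with $K$ updates of all coordinates at scale $1$. Assumption~\ref{ass} applies to every run, with $0<q<1$.

\paragraph{Cost model.}
An update of $m$ coordinates costs $c(m)>0$, where $c(m)/m$ is nondecreasing. This includes $c(m)=Dm^p$ with $p\ge1$, which is how the hypothesis of cost $\Theta(m^p)$ is used in \cite[Sections~A.11 and~A.13]{RMF}. As there, interpolation is not charged. The single-scale run costs $KC$, where $C=c(I)$. For $K\ge2$, the \emph{greedy schedule} is the greedy variant with $K_1=K-2$ and $K_2=\dots=K_S=1$.

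\begin{lemma}[Coordinate Count]\label{lem-count}
The greedy schedule costs less than $KC$. So does the lazy variant with $K'<K$ updates at each scale.
\end{lemma}

\begin{proof}
Every update costs at most $C/I$ per active coordinate. The greedy schedule updates $(K-2)I$ coordinates at scale $1$ and $\sum_{s\ge2}|T_s|=2^S+S-3<2I$ at the other scales. The lazy variant updates $K'\sum_s|N_s|=K'I$ coordinates in all.
\end{proof}

\paragraph{Initialization.}
Each run starts from a vector of independent standard normal entries, and $\norm{x_1^*}\le1$. This covers the cases $\norm{x_1^*}\in\{0,1\}$ of~\cite{RMF}. A standard normal $g\in\mathbb R^m$ satisfies $\E\norm{g-z}^2=m+\norm z^2$ for fixed $z$. The output $x^K$ of the single-scale run therefore obeys
\begin{equation}\label{eq-single}
\E\norm{x^K-x_1^*}\le\bigl(\E\norm{x^K-x_1^*}^2\bigr)^{1/2}\le q^K\sqrt{2^S+2},
\end{equation}
which is the benchmark of \cite[Theorem~5.1]{RMF}.

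For a multiscale run, $x_S^*$ is a subvector of $x_1^*$, so $\E R^2=3+\norm{x_S^*}^2\le4$. By the triangle inequality for root-mean-square norms, every bound in Theorem~\ref{thm-error} and Corollary~\ref{cor-forms} holds for $(\E\norm{e_1}^2)^{1/2}$ with $2$ in place of $R$. In particular, the right side of~\eqref{eq-closed} becomes
\begin{equation}\label{eq-B}
B(a,\gamma)=a\left(2\gamma^{S-1}+\frac L2\cdot\frac{\gamma^{S-1}-2^{-(S-1)/2}}{\sqrt2\,\gamma-1}\right).
\end{equation}

\begin{theorem}[Lower Cost and Smaller Error Bound]\label{thm-cost}
Let $K\ge2$ be an integer. In each case below, the multiscale run costs less than $KC$ and satisfies
\begin{equation}\label{eq-win}
\E\norm{e_1}\le\bigl(\E\norm{e_1}^2\bigr)^{1/2}\le B(a,\gamma)\le q^K\sqrt{2^S}<q^K\sqrt{2^S+2}.
\end{equation}
\begin{enumerate}
\item[(a)] The run uses the greedy schedule, $q<1/2$, and
\[
S\ge\max\left\{4,\ \log_2\frac{L}{\sqrt2\,q^2(1-2q)(1-\sqrt2\,q)}\right\},
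\]
with $\log_20=-\infty$. Here $(a,\gamma)=(q^{K-2},\sqrt2\,q)$.

\item[(b)] The run is lazy with $K'=\lceil4K/5\rceil-1$ updates at each scale, $d=q^{K'}<\sqrt2-1$, and
\[
S\ge\log\left(\frac{q^{-K/5-1}}{1+d}\left(2+\frac{L}{2(\sqrt2(1+d)-1)}\right)\right)\Big/\log\frac{\sqrt2}{1+d}.
\]
Here $(a,\gamma)=(d,1+d)$.

\item[(c)] The run either uses the greedy schedule or is lazy with $K-1$ updates at each scale, and
\[
S\ge2\log\frac{2(1+L)}{q^2}\Big/\log\frac{2}{1+q^2}.
\]
Here $(a,\gamma)=(q^{K-2},\sqrt{1+q^2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Section~\ref{app-cost}.
\end{proof}

In cases (a) and (b), $B(a,\gamma)$ equals the expected error bound that Theorems~5.3 and~5.7 of~\cite{RMF} give for these schedules. The two cases thus prove Corollaries~5.5 and~5.8 of that paper, the second with the correction described below. Case (c) covers all $K\ge2$, and hence all accuracies, on one fixed grid.

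The comparison does not depend on slack in~\eqref{eq-single}. The single-scale update $x\mapsto x_1^*+q(x-x_1^*)$ has root-mean-square error at least $q^K\sqrt{2^S+1}$, which exceeds $B(a,\gamma)$.

\begin{remark}[The Lazy Hypothesis]\label{rem-sign}
The condition $d<\sqrt2-1$ in (b) is the one used in \cite[Section~A.14]{RMF} and named in the discussion after Corollary~5.8. The corollary itself prints $K>\frac54(\log_q(\sqrt2-1)-1)$, which does not imply it. Changing the last $-1$ to $+1$ would.

Requiring $d<\sqrt2-1$ loses no valid case of the comparison between the two original bounds. Indeed, if $d\ge\sqrt2-1$, then $K'<K$ gives, for every $S\ge1$,
\[
B(d,1+d)\ge2d(1+d)^{S-1}\ge d\sqrt{2^{S+1}}>q^K\sqrt{2^S+2}.
\]
Such cases do meet the printed hypotheses. For $q=1/2$ and $K=2$, the printed condition on $K$ holds, $d=1/2$, and the threshold on $S$ is negative.
\end{remark}

\section{Conclusion}

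Greedy and lazy multiscale optimization obey the same refinement inequality, with different weights on the old grid points. That inequality and a coordinate count give their error bounds and their advantage over a single scale. The main limitation is inherited from the model. It would be useful to identify classes of coupled problems for which the lazy advantage persists when Assumption~\ref{ass} holds only approximately.

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem-step} (Refinement inequality)}\label{app-step}

Put $E=\norm{e_{s+1}}$ and $\eta=Lh_s\sqrt{|N_s|}=\frac12L\,2^{-(S-s)/2}$. On the old points, the warm-start error $u=x_s^0-x_s^*$ equals $e_{s+1}$. At a new point $t$, the warm start averages its two neighbours and $|f^*(t\pm h_s)-f^*(t)|\le Lh_s$, so
\[
|u[t]|\le\tfrac12\,|e_{s+1}[t-h_s]|+\tfrac12\,|e_{s+1}[t+h_s]|+Lh_s .
\]
Each of the maps $t\mapsto t\pm h_s$ is one-to-one from $N_s$ into $T_{s+1}$. The triangle inequality therefore gives $\norm{u|_{N_s}}\le E+\eta$.

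The $K_s$ updates multiply the squared error on the active coordinates by at most $d_s^2$ and leave the rest unchanged. In both variants, then,
\[
\norm{e_s}^2\le\theta_s^2E^2+d_s^2(E+\eta)^2
=\gamma_s^2E^2+2d_s^2E\eta+d_s^2\eta^2
\le(\gamma_sE+d_s\eta)^2,
\]
where the last step uses $d_s\le\gamma_s$. \qed

\subsection{Proof of Theorem~\ref{thm-error} (Multiscale error bound)}\label{app-error}

Apply Lemma~\ref{lem-step} for $s=1,\dots,S-1$ in turn, and finish with $\norm{e_S}\le d_SR$. The term introduced at scale $s$ is multiplied by $\gamma_1\cdots\gamma_{s-1}$, which gives~\eqref{eq-error}. The bound~\eqref{eq-closed} then follows from the geometric sum
\[
\sum_{s=1}^{S-1}\gamma^{s-1}2^{-(S-s)/2}=\frac{\gamma^{S-1}-2^{-(S-1)/2}}{\sqrt2\,\gamma-1}. \tag*{\qedsymbol}
\]

\subsection{Proof of Theorem~\ref{thm-cont} (Continuous error bound)}\label{app-cont}

Let $e=x-x^*$, and let $t=b+\lambda h$ lie in a grid cell $[b,b+h]$. The values $x[b]$ and $x[b+h]$ differ from $f(t)$ by at most $|e[b]|+\lambda Lh$ and $|e[b+h]|+(1-\lambda)Lh$, respectively. Averaging with weights $1-\lambda$ and $\lambda$, as in \cite[Section~A.2]{RMF}, gives
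\[
|\hat f_x(t)-f(t)|\le\bigl((1-\lambda)|e[b]|+\lambda|e[b+h]|\bigr)+2\lambda(1-\lambda)Lh .
\]
By convexity, the square of the first term has integral at most $\frac h2(e[b]^2+e[b+h]^2)$ over the cell, and so at most $h\norm e^2$ over $[0,1]$. The square of the second has integral $L^2h^2\int_0^14\lambda^2(1-\lambda)^2\,d\lambda=\frac2{15}L^2h^2$ over $[0,1]$. The triangle inequality gives~\eqref{eq-cont}. Under the last two hypotheses of the theorem, $Lh<\sqrt{15/8}\,\epsilon$, and both terms on the right of~\eqref{eq-cont} are less than $\epsilon/2$. \qed

\subsection{Proof of Theorem~\ref{thm-cost} (Lower cost and smaller error bound)}\label{app-cost}

The cost claims are Lemma~\ref{lem-count}. The greedy schedule has $w_s=q^{K-2}(\sqrt2\,q)^{s-1}$, and a lazy run with all $d_s=d$ has $w_s=d(1+d^2)^{(s-1)/2}$. Hence $w_s\le a\gamma^{s-1}$ in every case; in (c), use $2q^2\le1+q^2$ and $d=q^{K-1}\le q$. Theorem~\ref{thm-error} and $\E R^2\le4$ give the first two inequalities of~\eqref{eq-win}. It remains to show that $B(a,\gamma)\le q^K2^{S/2}$.

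In case (a), $\sqrt2\,\gamma=2q<1$, so the last fraction in~\eqref{eq-B} is at most $2^{-(S-1)/2}/(1-2q)$. The two lower bounds on $S$ then give
\[
\frac{B(a,\gamma)}{q^K2^{S/2}}\le\sqrt2\,q^{S-3}+\frac{L}{\sqrt2\,q^2(1-2q)\,2^S}\le\sqrt2\,q+(1-\sqrt2\,q)=1 .
\]

In cases (b) and (c), $1<\gamma<\sqrt2$. Dropping the negative term in~\eqref{eq-B} gives
\[
B(a,\gamma)\le a\gamma^{S-1}M,\qquad\text{where}\quad M=2+\frac{L}{2(\sqrt2\,\gamma-1)}\le2(1+L).
\]
In (b), the condition on $S$ says exactly that $\gamma^{S-1}M\le q^{K/5+1}2^{S/2}$, and $a=q^{K'}\le q^{4K/5-1}$. In (c), it says that $2(1+L)\gamma^S\le q^22^{S/2}$, and $a=q^{K-2}$. In either case, multiplying gives $B(a,\gamma)\le q^K2^{S/2}$. \qed

\end{document}
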